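\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt},u}}

\title{Optimal importance sampling for Sobol' indices\\ from a single variance identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boucharif, Morio and Rochet determined the best sampling density for efficient estimation of the conditional second moment behind a Sobol' index. Their proof optimises a conditional density and then a marginal one.
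We give a proof in one step. The asymptotic variance equals a constant plus two variance terms, and both terms vanish at one explicit joint density.
This identity gives the minimiser, its uniqueness and the minimum together, for dependent inputs and for noisy outputs of either sign.
It also shows exactly when zero variance is possible, and it determines the loss caused by any other density up to a factor of four.
\end{abstract}

\section{Introduction}

Global sensitivity analysis asks how much of the variability of a model output $Y$ is due to a group $\X_u$ of its random inputs. The Sobol' index \cite{Sobol1993} answers this question through the variance of $\E[Y\mid\X_u]$. Its estimation rests on that of $\eta_u=\E[\E[Y\mid\X_u]^2]$, for which the efficiency bound from a single input--output sample is known \cite{DoksumSamarov1995,KLNR2024}.

Importance sampling (IS) draws the inputs from an auxiliary density $q$ instead of the reference density $p$. For an ordinary expectation, the best $q$ goes back to Kahn and Marshall \cite{KahnMarshall1953}. When the output is noisy, it is proportional to $p$ times the conditional root mean square of the output; see \cite[Lemma~1]{ChenChoe2019} and \cite{Llorente2022}.

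Boucharif, Morio and Rochet \cite{BMR} solved the corresponding problem for $\eta_u$. They found a reweighting of the output that preserves $\eta_u$, and their main result identifies the density that minimises the resulting efficiency bound. The classical theory does not apply as it stands, because this bound involves both $q$ and its marginal $q_u$. They therefore factorise $q$, apply a variational lemma to the conditional factor, substitute the solution, apply the lemma to the marginal factor, and substitute again.

In this note, we replace that nested optimisation by one identity. The term that involves $q_u$ is a squared conditional mean. Writing it as a conditional second moment minus a conditional variance turns the bound into the second moment of an ordinary IS estimator plus a nonnegative remainder, up to a constant. The density that makes this estimator constant also cancels the remainder. Thus the proof needs no variational lemma and no intermediate optimum, and the minimum needs no separate evaluation.

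The reweighting and the optimal density are due to \cite{BMR}, and the device of making a weighted integrand constant is that of \cite{KahnMarshall1953}. The closest later work is by Demange-Chryst and Boucharif \cite{DCB2026}, who study control variates for deterministic nonnegative outputs. Their Lemma~4.2 contains, in that special case, the reduction to a multiple of the likelihood ratio $q^*/q$ that we use below. They also mention another proof of the zero-variance statement for such outputs, which we have not consulted. For the general theorem, we know of no earlier proof other than that of \cite{BMR}.

Section~2 fixes the notation. Section~3 proves the theorem and draws its consequences, Section~4 works out an example, and Section~5 concludes. The Appendix recovers the partial optimisation statements of \cite{BMR}; the proof of the theorem does not use it.

\section{Main notation}

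\subsubsection*{Definition of Sobol' indices}

Let $Y=f(\X,\W)$, where $\X$ has density $p$ on $\mathbb{R}^k$, the noise $\W$ is independent of $\X$, and $\E_p[Y^2]<\infty$. The components of $\X$ may be dependent. Fix a nonempty set $u\subseteq\{1,\dots,k\}$, write $\X=(\X_u,\X_{-u})$, and put
\[
m(\x_u)=\E_p[Y\mid\X_u=\x_u],
\qquad
\eta_u=\E_p[m^2(\X_u)].
\]
The Sobol' index of $\X_u$ is $(\eta_u-\E_p[Y]^2)/\Var_p(Y)$. We also need
\[
\phi(\x)=\sqrt{\E[f^2(\x,\W)]},
\qquad
\bar\phi(\x_u)=\E_p[\phi(\X)\mid\X_u=\x_u].
\]
Since $|\E[Y\mid\X]|\le\phi$, we have $|m|\le\bar\phi<\infty$ almost surely. Arguments of functions are usually omitted. A ratio with zero denominator is set to $0$, and $0\cdot\infty=0$.

\subsubsection*{Importance sampling}

Under $\E_q$, the input $\X$ has density $q$, while $\W$ keeps its law and stays independent of $\X$. Let $p_u$ and $q_u$ be the marginal densities of $\X_u$. Following \cite{BMR}, define
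\[
w=\frac{p}{q},
\qquad
w_u=\frac{p_u}{q_u},
\qquad
Z_u=\frac{w\,Y}{\sqrt{w_u}},
\qquad
M=\E_q[Z_u\mid\X_u].
\]
We call $q$ \emph{admissible} if
\begin{equation}\label{eq:adm}
q_u>0\ \text{ a.e.\ on }\{p_u\,m\neq0\},
\qquad
q>0\ \text{ a.e.\ on }\{q_u\,p\,\phi>0\}.
\end{equation}
Every density that is positive on $\{p>0\}$ is admissible. We allow the larger class \eqref{eq:adm} because the optimal density may vanish on part of $\{p>0\}$.

The criterion minimised in \cite{BMR} is
\begin{equation}\label{eq:crit}
\sopt(q)=4\,\E_q\big[M^2\,\Var_q(Z_u\mid\X_u)\big]+\Var_q(M^2)\in[0,\infty].
\end{equation}
It has the following meaning. If $\E_q[Z_u^4]<\infty$, the efficient influence function of $\E_q[M^2]$ in the nonparametric model for $(\X_u,Z_u)$ is $(2Z_u-M)M-\E_q[M^2]$; see \cite{DoksumSamarov1995} and \cite[Proposition~3.3]{KLNR2024}. Its variance \eqref{eq:crit} is then the asymptotic variance of efficient estimators. As in \cite{BMR}, formula \eqref{eq:crit} is the starting point. The proofs below use no cited result and no fourth moment.

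\section{Main results}

\subsection{Change of input distribution}

The only tool is Bayes' formula. The last assertion below is Lemma~3.1 of \cite{BMR}.

\begin{lemma}\label{lem:bayes}
If $q$ is admissible, then
\[
\E_q[wY\mid\X_u]=w_u\,m,
\qquad
\E_q[w\phi\mid\X_u]=w_u\,\bar\phi .
\]
In particular, $M=\sqrt{w_u}\,m$ and $\E_q[M^2]=\eta_u$.
\end{lemma}

\begin{proof}
Let $a(\x)$ be $\E[f(\x,\W)]$ or $\phi(\x)$. In both cases $|a|\le\phi$, so the second condition in \eqref{eq:adm} gives, almost everywhere on $\{q_u>0\}$,
\[
\E_q[wa\mid\X_u]=\int wa\,\frac{q}{q_u}\,d\x_{-u}=\frac1{q_u}\int a\,p\,d\x_{-u}=w_u\,\E_p[a\mid\X_u].
\]
The first condition gives $\E_q[w_um^2]=\E_p[m^2]$.
\end{proof}

If $\eta_u=0$, then $M=0$ and $\sopt(q)=0$ for every admissible $q$. From now on we assume $\eta_u>0$.

\subsection{Optimal distribution: direct construction}

Define
\begin{equation}\label{eq:qstar}
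\rho=\frac{m}{\bar\phi}\in[-1,1],
\qquad
h=|m|\,\phi\,\sqrt{4-3\rho^2},
\qquad
c=\E_p[h],
\qquad
q^*=\frac{p\,h}{c}.
\end{equation}
From $|m|\phi\le h\le2|m|\phi$ we get $\eta_u\le c\le2\,\E_p[Y^2]$, so $q^*$ is a density. It is admissible, since $q^*$ is positive exactly where $p\,m\,\phi\ne0$, and its marginal exactly where $p_u\,m\neq0$.

\begin{theorem}\label{thm:main}
For every admissible density $q$,
\begin{equation}\label{eq:id}
\sopt(q)=c^2-\eta_u^2+\Var_q(wh)+3\,\E_q\big[m^2\rho^2\,\Var_q(w\phi\mid\X_u)\big].
\end{equation}
The minimum of $\sopt$ is $c^2-\eta_u^2$, and it is attained if and only if $q=q^*$ a.e.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bayes}, with $\E[Y^2\mid\X]=\phi^2$ and $m=\rho\bar\phi$, gives
\begin{equation}\label{eq:moments}
M^2\,\E_q[Z_u^2\mid\X_u]=m^2\,\E_q[(w\phi)^2\mid\X_u],
\qquad
M^4=m^2\rho^2\,\big(\E_q[w\phi\mid\X_u]\big)^2 .
\end{equation}
Write the last square as a conditional second moment minus a conditional variance. Then
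\begin{align*}
\sopt(q)+\eta_u^2
&=\E_q\big[4M^2\,\E_q[Z_u^2\mid\X_u]-3M^4\big]\\
&=\E_q\big[m^2(4-3\rho^2)(w\phi)^2\big]+3\,\E_q\big[m^2\rho^2\,\Var_q(w\phi\mid\X_u)\big].
\end{align*}
This holds in $[0,\infty]$, because the integrands are nonnegative and only almost surely finite quantities were subtracted. The first term is $\E_q[(wh)^2]$. By \eqref{eq:adm}, $q>0$ a.e.\ on $\{ph>0\}$, so $\E_q[wh]=c$. This proves \eqref{eq:id}.

If $q=q^*$, then $wh=c$, and so $w\phi=c/(|m|\sqrt{4-3\rho^2})$ is a function of $\X_u$. Both variance terms in \eqref{eq:id} vanish. Conversely, $\Var_q(wh)=0$ forces $ph=cq$ a.e., that is, $q=q^*$.
\end{proof}

To recognise the form in which \cite[Section~3.3]{BMR} states this result, put $S_B=4m^2\bar\phi^2-3m^4$. Then $h=\sqrt{S_B}\,\phi/\bar\phi$, and integrating over $\x_{-u}$ gives
\begin{equation}\label{eq:factor}
q_u^*=\frac{p_u\sqrt{S_B}}{\E_p[\sqrt{S_B}]},
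\qquad
q^*_{-u\mid u}=\frac{p_{-u\mid u}\,\phi}{\bar\phi},
\qquad
\sopt(q^*)=\big(\E_p[\sqrt{S_B}]\big)^2-\eta_u^2 ,
\end{equation}
where the index $-u\mid u$ denotes the conditional density of $\X_{-u}$ given $\X_u$. The deterministic model $Y=f(\X)$ of \cite[Section~3.4]{BMR} is the case $\phi=|f|$.

\subsection{Zero-variance distribution}

\begin{corollary}\label{cor:zero}
We have $\sopt(q^*)=0$ if and only if, under $p$, the product $mY$ is almost surely a nonnegative function of $\X$. In particular, if $Y=f(\X)\ge0$, then
\[
q^*(\x)=\frac{p(\x)\,f(\x)\,m(\x_u)}{\eta_u}
\qquad\text{and}\qquad
\sopt(q^*)=0 .
\]
\end{corollary}

\begin{proof}
If $mY$ is a nonnegative function of $\X$, it equals its conditional root mean square $|m|\phi$. Conditioning on $\X_u$ gives $m^2=|m|\bar\phi$, so $\rho^2=1$ wherever $m\ne0$. Hence $h=mY$ and $c=\eta_u$.

Conversely, we always have $\E[mY\mid\X]\le|m|\phi\le h$, and the two ends have means $\eta_u$ and $c$ under $p$. If $c=\eta_u$, the conditional mean of $mY$ given $\X$ therefore equals its conditional root mean square. So $\Var(mY\mid\X)=0$ and $mY=|m|\phi$.
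\end{proof}

\subsection{Cost of a non-optimal distribution}

In practice $q^*$ must be approximated. Identity \eqref{eq:id} measures the resulting loss through the divergence $\chi^2(q^*\,\|\,q)=\Var_q(q^*/q)$, which plays the same role in ordinary IS.

\begin{corollary}\label{cor:chi}
For every admissible density $q$,
\[
c^2\,\chi^2(q^*\,\|\,q)\ \le\ \sopt(q)-\sopt(q^*)\ \le\ 4\,c^2\,\chi^2(q^*\,\|\,q).
\]
\end{corollary}

\begin{proof}
Since $wh=c\,q^*/q$, we have $\Var_q(wh)=c^2\chi^2(q^*\,\|\,q)$. Since $\rho^2\le4-3\rho^2$, the last term of \eqref{eq:id} lies between $0$ and $3\,\E_q[\Var_q(wh\mid\X_u)]\le3\,\Var_q(wh)$.
\end{proof}

\section{Analytical illustration}

Let $p$ be uniform on $[-1,1]\times[0,1]$, and take $Y=X_1X_2$ and $u=\{1\}$. Then
\[
m=\frac{x_1}{2},
\qquad
\rho^2=1,
\qquad
h=\frac{x_1^2x_2}{2},
\qquad
c=\eta_u=\frac1{12},
\qquad
q^*=3x_1^2x_2 .
\]
For four densities, the table gives $\sopt(q)$, computed from \eqref{eq:crit}, and the two variance terms of \eqref{eq:id}.
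\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
q & Z_u & \sopt(q) & \Var_q(wh) & \text{last term}\\ \hline
p=1/2 & X_1X_2 & 1/45 & 7/720 & 1/80\\
x_2 & X_1/2 & 1/180 & 1/180 & 0\\
3x_1^2/2 & \operatorname{sign}(X_1)\,X_2/\sqrt3 & 1/108 & 1/432 & 1/144\\
q^*=3x_1^2x_2 & \operatorname{sign}(X_1)/\sqrt{12} & 0 & 0 & 0
\end{array}
\]
The second and third rows show that both constants in Corollary~\ref{cor:chi} are attained.

\noindent\textbf{Remark.}
This model takes both signs and still reaches zero variance. The remark in \cite[Section~3.4]{BMR} that a change of sign rules out zero variance therefore needs a qualification. By Corollary~\ref{cor:zero}, the exact condition for a deterministic model is $m(\X_u)f(\X)\ge0$ almost surely.

\section{Conclusion}

The optimal density of \cite{BMR} follows from Bayes' formula and the nonnegativity of two variances. Formula \eqref{eq:qstar} also explains its shape. Up to normalisation, it is the classical IS density $p\,|m|\,\phi$ for the expectation $\eta_u=\E_p[mY]$, multiplied by a function of $\x_u$ with values in $[1,2]$.

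As in \cite{BMR}, optimality refers to the criterion \eqref{eq:crit}, and $q^*$ depends on unknown conditional moments. Estimators with another asymptotic variance, such as the plain rank estimator of \cite[Appendix~B]{BMR}, are not considered here. Corollary~\ref{cor:chi} suggests fitting approximations of $q^*$ in $\chi^2$ divergence: within any family of admissible densities, a minimiser of this divergence has at most four times the smallest excess variance.

\appendix
\section{Optimising one factor of the density}

The sequential proof of \cite{BMR} passes through a variance formula under $p$ and two partial optima. We record how they follow from the computations above. Let $q$ be admissible.

\textbf{Prescribed marginal.}
Lemma~\ref{lem:bayes} gives $\E_q[wh\mid\X_u]=w_u\sqrt{S_B}$. Hence \eqref{eq:id} implies
\[
\sopt(q)\ge c^2-\eta_u^2+\Var_q\big(w_u\sqrt{S_B}\big),
\]
and the right-hand side depends only on $q_u$. Take the conditional density $p_{-u\mid u}\,\phi/\bar\phi$, extended arbitrarily where $p_u\bar\phi=0$. The resulting joint density is admissible and satisfies $w\phi=w_u\bar\phi$, so equality holds. Thus the conditional density in \eqref{eq:factor} is optimal for every prescribed marginal.

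\textbf{Prescribed conditional.}
Put
\[
\nu_q=\E_p\Big[\frac{w}{w_u}\,\phi^2\Bigm|\X_u\Big]-m^2,
\qquad
S_q=4m^2\nu_q+m^4 .
\]
Where $p_um\neq0$, we have $\nu_q=\Var_q(wY/w_u\mid\X_u)\ge0$, so $S_q$ is positive there and depends only on $q_{-u\mid u}$. Where $m=0$, we have $S_q=0$. By \eqref{eq:moments} and \eqref{eq:adm},
\[
\sopt(q)+\eta_u^2=\E_q\big[(w_u\sqrt{S_q})^2\big]=\E_p[w_uS_q],
\]
which is Proposition~3.2 of \cite{BMR}. The variable $w_u\sqrt{S_q}$ has mean $\E_p[\sqrt{S_q}]$ under $q$. Hence, as in \cite{BMR},
\[
\sopt(q)\ge\big(\E_p[\sqrt{S_q}]\big)^2-\eta_u^2 .
\]
If this bound is finite, the marginal proportional to $p_u\sqrt{S_q}$ preserves admissibility and makes $w_u\sqrt{S_q}$ constant, so it attains the bound.

For the reference conditional $p_{-u\mid u}$, the bound is finite because $\sqrt{S_p}\le2\,\E_p[Y^2\mid\X_u]$. Let $q^A\propto p\sqrt{S_p}$ be the corresponding optimum (Case~A of \cite{BMR}). Together with Theorem~\ref{thm:main}, this gives
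\[
\sopt(q^*)\le\sopt(q^A)\le\sopt(p).
\]

\end{document}
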